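\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill$\Box$ \medskip}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\dd{\mathbf{d}}
\def\oo{\mathbf{o}}
\def\OPT{\mathrm{OPT}}

\title{A Potential Function for Malice in Linear Load Balancing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note we revisit a zero-sum game of Chakrabarty, Karande and Sangwan. Two players route flow over parallel links: SOC wants her own cost to be small, and MAL wants it to be large. For linear latencies, those authors proved that the game has a {\em pure} Nash equilibrium, and that it is optimal for MAL to route his flow as selfish agents would.

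We give a simpler proof. We write down one quadratic function of both players' flows, and show by a single exchange of flow that its minimizers are equilibria. The optimality of selfish play follows from two inequalities. The argument also extends to linear latencies on two-terminal series-parallel networks.
\end{abstract}

\section{Introduction}

Congestion games have pure equilibria for a well-known reason: selfish agents unknowingly minimize a common potential. A malicious player appears to spoil this, since he gains exactly what his opponent loses. We show that in linear load balancing games an equilibrium against such a player can still be found by minimizing a potential.

The model is that of Chakrabarty, Karande and Sangwan \cite{CKS}. There are $m$ parallel links, and link $k$ has latency $l_k(t)=a_kt+b_k$ with $a_k,b_k\ge 0$. Fix $\alpha\in[0,1]$. A strategy of the malicious player MAL is a vector $\x\ge 0$ with $\sum_k x_k=\alpha$. A strategy of the social player SOC is a vector $\y\ge 0$ with $\sum_k y_k=1-\alpha$. In the zero-sum game $G_\alpha$, SOC minimizes and MAL maximizes
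\begin{equation}\label{eq:cost}
C(\x,\y)\;=\;\sum_k y_k\,l_k(x_k+y_k)\;=\;\sum_k (a_ky_k)\,x_k+\sum_k y_k\,l_k(y_k).
\end{equation}

The main theorem of \cite{CKS} says that $G_\alpha$ has a pure Nash equilibrium, or equivalently that
$$\max_{\x}\min_{\y}C(\x,\y)\;=\;\min_{\y}\max_{\x}C(\x,\y).$$
Its proof shows more: the selfish flow of value $\alpha$, together with any best response of SOC, is an equilibrium. We prove both statements in Section \ref{sec:main}.

Our idea is to let the players {\em trade places}. If MAL would like to move some flow from one link to another, we move the same amount of SOC's flow in the opposite direction. No load changes, and the potential falls by what MAL hoped to gain, up to a second-order term. So at a minimum of the potential MAL has nothing to gain.

The last two sections are not needed for this proof. Section \ref{sec:com} recovers the two bounds of \cite{CKS} on the cost of malice, and Section \ref{sec:general} carries the trade over to series-parallel networks.

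\subsection{Related Work}

The closest work is the original proof in \cite{CKS}. It starts from a Nash flow for MAL, solves a second optimization problem for SOC, and compares the Wardrop conditions of the first flow with the marginal-cost conditions of the second. It concludes with a lemma characterizing MAL's best responses. We keep the observation behind that lemma, visible in \eqref{eq:cost}, that a unit of MAL's flow on link $k$ does damage $a_ky_k$. But our existence proof performs only one minimization, and it uses neither Nash flows nor either set of optimality conditions. Bare existence can also be deduced from a general minimax theorem (see Section \ref{sec:general}); we use no minimax or fixed point theorem in our proofs.

The potential we use is not new. It is built from the function of Beckmann, McGuire and Winsten \cite{BMW}, and it is the potential of a different game, in which SOC shares the links with selfish agents and there is no adversary; see Sorin and Wan \cite[Theorem 6.1]{SW}. Our contribution is the exchange argument showing that its minimizers solve the zero-sum game.

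Routing with malicious users was studied earlier by Karakostas and Viglas \cite{KV} and by Babaioff, Kleinberg and Papadimitriou \cite{BKP}, with the emphasis on selfish victims. Blocq and Orda \cite{BO} later showed, for parallel links with convex increasing latencies, that an adversary who moves first behaves like a population of selfish agents. Their result concerns the maximin strategy, and in that generality a pure equilibrium need not exist.

\subsection{Notational Preliminaries}\label{sec:prelim}

A pair $(\x,\y)$ is a {\em pure Nash equilibrium} if each strategy is a best response to the other, that is, if $C(\x',\y)\le C(\x,\y)\le C(\x,\y')$ for all strategies $\x',\y'$. We write
$$\Phi(\z)\;=\;\sum_k\Big(\tfrac12a_kz_k^2+b_kz_k\Big).$$

A strategy $\x$ of MAL is a {\em Nash flow}, or selfish flow, if $x_i>0$ implies $l_i(x_i)\le l_j(x_j)$ for all $j$. Equivalently,
\begin{equation}\label{eq:nash}
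\sum_k l_k(x_k)\,(x'_k-x_k)\;\ge\;0\qquad\text{for every strategy $\x'$ of MAL.}
\end{equation}
Since $\Phi$ is convex with partial derivatives $l_k$, condition \eqref{eq:nash} says that the Nash flows are exactly the minimizers of $\Phi$ among MAL's strategies \cite{BMW}. In particular they exist. They play no part in the proof of Theorem \ref{thm:main}.

\section{Existence of Pure Nash Equilibrium by a Single Minimization}\label{sec:main}

Expanding the square $(x_k+y_k)^2$ shows that the following two expressions are equal. We call their common value the {\em potential}:
\begin{equation}\label{eq:pot}
\Psi(\x,\y)\;:=\;C(\x,\y)+\Phi(\x)\;=\;\Phi(\x+\y)+\tfrac12\sum_k a_ky_k^2 .
\end{equation}
It is continuous on the compact set of strategy pairs, so it has a minimizer.

\begin{Thm}\label{thm:main}
In any linear load balancing game, every minimizer $(\x,\y)$ of $\Psi$ is a pure Nash equilibrium of $G_\alpha$. In particular, a pure Nash equilibrium exists.
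\end{Thm}

\begin{proof}
By the first expression in \eqref{eq:pot}, $\y$ is a best response to $\x$.

By \eqref{eq:cost}, $\x$ is a best response to $\y$ if it uses only links on which $a_ky_k$ is largest. Suppose instead that $x_i>0$ and $a_jy_j>a_iy_i$, so that $y_j>0$. For small $\varepsilon>0$, move $\varepsilon$ of MAL's flow from $i$ to $j$ and $\varepsilon$ of SOC's flow from $j$ to $i$. This leaves $\x+\y$ unchanged, so by the second expression in \eqref{eq:pot} the potential changes by
$$\varepsilon\,(a_iy_i-a_jy_j)+\tfrac12\varepsilon^2(a_i+a_j)\;<\;0,$$
a contradiction.
\end{proof}

\noindent
The potential also tells us which equilibria we have found.

\begin{Cor}\label{cor:selfish}
In any linear load balancing game, let $\x'$ be any Nash flow of value $\alpha$ and $\y'$ any best response to it. Then $(\x',\y')$ minimizes $\Psi$, and so is a pure Nash equilibrium of $G_\alpha$.
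\end{Cor}

\begin{proof}
Let $(\x,\y)$ minimize $\Psi$. Then $\Phi(\x')\le\Phi(\x)$ because $\x'$ is a Nash flow, and $C(\x',\y')\le C(\x',\y)\le C(\x,\y)$ by the choice of $\y'$ and Theorem \ref{thm:main}. Adding gives $\Psi(\x',\y')\le\Psi(\x,\y)$.
\end{proof}

\noindent
Thus selfish play is optimal for MAL, and the theorem of \cite{CKS} is proved in full. Links of constant latency and the cases $\alpha=0,1$ needed no separate treatment.

\section{Bounding the Cost of Malice}\label{sec:com}

Let $V$ be the equilibrium cost of $G_\alpha$, and let $\OPT$ be the least total cost of a unit flow. The {\em cost of malice} is $V/((1-\alpha)\OPT)$ whenever the denominator is positive. For completeness we derive both bounds of \cite{CKS} from one test strategy. This is Roughgarden's SCALE \cite{Rou}, which \cite{CKS} use for the first bound; our computation for that bound is theirs in condensed form. For the second we complete a square, as in the proof by Correa, Schulz and Stier-Moses \cite{CSS} of the bound $4/3$ on the price of anarchy.

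\begin{Thm}[\cite{CKS}]
In any linear load balancing game, $V\le\min\{1+\frac{\alpha}{2},\,\frac43\}\,(1-\alpha)\,\OPT$.
\end{Thm}

\begin{proof}
We may assume $\alpha>0$. Let $\oo$ be an optimal unit flow and $\x$ a Nash flow of value $\alpha$. Put $A=\sum_k a_ko_k^2$, $B=\sum_k b_ko_k$ and $P=\sum_k a_ko_kx_k$, so that $\OPT=A+B$. By Corollary \ref{cor:selfish},
$$V\;\le\;C\big(\x,(1-\alpha)\oo\big)\;=\;(1-\alpha)\,\big[(1-\alpha)A+B+P\big].$$

As $\oo$ is optimal, the marginal cost $2a_ko_k+b_k$ is the same on all links it uses. Averaging with weights $o_k$ shows that this value is $2A+B$. Hence $a_ko_k\le A+B/2$ for every $k$, so $P\le\alpha(A+B/2)$, and the bracket is at most $A+(1+\alpha/2)B$.

Next, \eqref{eq:nash} with $\x'=\alpha\oo$ gives $\sum_k a_kx_k^2\le\sum_k x_kl_k(x_k)\le\alpha(P+B)$. Therefore
$$0\;\le\;\sum_k a_k(x_k-2\alpha o_k)^2\;\le\;\alpha\,(B-3P+4\alpha A).$$
So $P\le(B+4\alpha A)/3$, and the bracket is at most $(1+\alpha/3)A+\frac43B$.
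\end{proof}

\section{Malice Beyond Parallel Links}\label{sec:general}

Now let $k$ range over the arcs of a directed network, and let the strategies be $s$-$t$ flows of values $\alpha$ and $1-\alpha$. Equations \eqref{eq:cost} and \eqref{eq:pot} are unchanged. Nash flows, which use only shortest paths, are again the solutions of \eqref{eq:nash} and hence the minimizers of $\Phi$. The trade requires only that SOC has flow wherever MAL wants to go. This is so in {\em two-terminal series-parallel} networks, those built from single arcs by series and parallel composition.

\begin{Thm}
Theorem \ref{thm:main} and Corollary \ref{cor:selfish} hold in every two-terminal series-parallel network with linear latencies, when both players route flow from the source to the sink.
\end{Thm}

\begin{proof}
Let $(\x,\y)$ minimize $\Psi$. As before, $\y$ is a best response to $\x$. If $\alpha=1$ then $C$ vanishes identically, so assume $\alpha<1$.

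Give arc $k$ the weight $a_ky_k$. We claim that some heaviest $s$-$t$ path uses only arcs with $y_k>0$. This follows by induction on the network, for flows $\y$ of any positive value, and is clear for a single arc. In a series composition, concatenate the paths of the two parts. In a parallel composition, take the heaviest of the paths supplied by the parts that carry flow; a part that carries none has only paths of weight zero.

Let $\x'$ send $\alpha$ units along this path. The network is acyclic, so every flow decomposes into paths, and by \eqref{eq:cost} $\x'$ is a best response to $\y$. Put $\dd=\x'-\x$. By the claim, $(\x+\varepsilon\dd,\,\y-\varepsilon\dd)$ is a pair of strategies for small $\varepsilon>0$. Passing to it changes $\Psi$ by
$$-\varepsilon\,\big(C(\x',\y)-C(\x,\y)\big)+\tfrac12\varepsilon^2\sum_k a_kd_k^2 .$$
This cannot be negative, so $C(\x',\y)\le C(\x,\y)$ and $\x$ is also a best response. The proof of Corollary \ref{cor:selfish} now applies word for word.
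\end{proof}

\noindent
{\bf Remark:} In arbitrary networks selfish play can fail to be optimal for MAL, as reported in \cite{CKS}. That paper also asks whether pure equilibria exist in all linear congestion games. They do, by a classical theorem: a continuous function on a product of two nonempty compact convex sets in Euclidean space, concave in the first argument and convex in the second, has a saddle point \cite{Sion}. Here $C$ is affine in $\x$ and convex in $\y$. That theorem, however, does not say what MAL should play.

\begin{thebibliography}{BMW56}

\bibitem[BKP09]{BKP}
M.~Babaioff, R.~Kleinberg, and C.~H. Papadimitriou.
Congestion games with malicious players.
{\em Games and Economic Behavior}, 67:22--35, 2009.

\bibitem[BMW56]{BMW}
M.~Beckmann, C.~B. McGuire, and C.~B. Winsten.
{\em Studies in the Economics of Transportation}.
Yale University Press, 1956.

\bibitem[BO13]{BO}
G.~Blocq and A.~Orda.
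Coalitions in routing games: a worst-case perspective.
arXiv:1310.3487, 2013.

\bibitem[CKS09]{CKS}
D.~Chakrabarty, C.~Karande, and A.~Sangwan.
The effect of malice on the social optimum in linear load balancing games.
arXiv:0910.2655, 2009.

\bibitem[CSS08]{CSS}
J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses.
A geometric approach to the price of anarchy in nonatomic congestion games.
{\em Games and Economic Behavior}, 64:457--469, 2008.

\bibitem[KV07]{KV}
G.~Karakostas and A.~Viglas.
Equilibria for networks with malicious users.
{\em Mathematical Programming}, 110(3):591--613, 2007.

\bibitem[Rou01]{Rou}
T.~Roughgarden.
Stackelberg scheduling strategies.
{\em Proceedings of STOC}, 2001.

\bibitem[Sio58]{Sion}
M.~Sion.
On general minimax theorems.
{\em Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem[SW15]{SW}
S.~Sorin and C.~Wan.
Finite composite games: equilibria and dynamics.
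arXiv:1503.07935, 2015.

\end{thebibliography}
\end{document}
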